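# Wavelet Tracking Gets Cheaper with Dimension: Tight Update Bounds for Small Linear Sketches

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest Haar wavelet coefficients of a data array make a versatile summary, and linear sketches can track them under a stream of insertions and deletions. For a $d$-dimensional array with $n=N^d$ cells, the Group-Count Sketch of Cormode, Garofalakis and Sacharidis answers queries quickly, but its update cost grows exponentially with $d$. We show that the optimal cost eventually *falls* exponentially with $d$.

Suppose that every coefficient of the array $a$ is wanted to within $\|a\|_2/\sqrt k$, and that $N\ge4$. We determine, up to a constant factor, the expected update cost of the best real linear sketch, for all sketch sizes from the optimal $O(k\log n)$ up to $2^{\sqrt{\log n}}$. For fixed $k\ge128$ and optimal size, the cost is $\Theta(1+d\,2^{-d}\log N)$. Whenever $k\log n\le 2^{\sqrt{\log n}}$, we also obtain optimal size and query time polynomial in $k\log n$, with expected update time $O(\log N)$ in every dimension and $O(1)$ once $2^d\ge k\log n$. The results cover both the standard and the non-standard Haar decomposition.

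## 1 Introduction

A stream of records with $d$ attributes defines a $d$-dimensional array of counts, usually far too large to store. Its largest wavelet coefficients support approximate range aggregates and many other queries. Cormode, Garofalakis and Sacharidis [7] argued that a synopsis for these coefficients should be judged by its update time and query time as well as its size. Their Group-Count Sketch (GCS) makes all three polylogarithmic in any fixed dimension.

The dependence on dimension is severe, however. The GCS translates each update into the wavelet domain, where it affects $(1+\log N)^d$ standard or about $2^d\log N$ non-standard coefficients. In the standard case the resulting update bound exceeds $d\log^{d+1}N$. Substituting a later heavy-hitters sketch [15] saves space but keeps the cost of the translation. We ask how small the update cost can be.

**Our Contributions.** Let $L=\log n=d\log N$, and ask for all coefficients to within $\|a\|_2/\sqrt k$. For a sketch with $RkL$ counters, put
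$$\Lambda=\log\big(R\cdot\min(k,2^d)\big).$$
Charge an update one unit, plus one for each counter that it changes. We prove that the optimal expected charge among real linear sketches is
$$\Theta\!\left(1+\frac{d\log N}{(1+2^d/k)\,\Lambda}\right).\tag{1}$$
This holds when $N\ge4$, $k\ge128$, $R$ exceeds a constant, and $RkL\le2^{\sqrt L}$. The last condition admits every polylogarithmic size. We also show that $\Omega(kL)$ counters are necessary. At that size, the cost stays at $\Theta(\log N)$ until $d=\log k$. It then roughly halves with each further dimension until it is constant.

The sketch attaining (1) has quasi-polynomial query time in general. A variant has polynomial query time, and still attains (1) if $2^d\le k$, if $2^d\ge kL$, or if $\Lambda=O(1)$. In the remaining cases it loses a factor of at most $O(\Lambda)$. The table compares this variant with earlier methods for the standard decomposition, omitting constant factors.

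| Method | Space | Update time | Query time |
|---|---|---|---|
| GCS [7] | $k^{O(1)}L\log L$ | $L\log^dN\,\log(kL)$ | $(kL)^{O(1)}$ |
| ExpanderSketch [15] on the coefficients | $kL$ | $L\log^dN$ | $kL^{O(1)}$ |
| CountSketch on the data [5, 7, 10] | $kL$ | $L$ | at least $n$ |
| Theorem 5 | $kL$ | $1+\min(\log N,\ kL/2^d)$, expected | $(kL)^{O(1)}$ |

## 2 Preliminaries

### 2.1 Streams and Linear Sketches

The array $a\in\mathbb R^n$ starts at zero, and an update $(x,\Delta)$ adds $\Delta$, of either sign, to cell $x$. Logarithms are binary, $N$ is a power of two, and norms are Euclidean.

A *linear sketch* stores $\Phi a$, where $\Phi$ is a random real $m\times n$ matrix drawn independently of the data. Its *update cost* $s$ is the maximum, over cells, of the expected number of nonzero entries in the cell's column. All methods in the table are linear sketches. For running times we assume that an $L$-bit cell address and a counter each fit in $O(1)$ words, and that operations in $\mathrm{GF}(2^L)$ take constant time.

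**CountSketches.** A CountSketch $S$ with $b$ rows adds coordinate $x$ to row $h(x)$ with sign $\xi(x)$. The function $h$ is pairwise independent and $\xi$ is four-wise independent.

**Theorem 1 ([4, 5]).** *For fixed vectors $u,v$, the product $\langle Su,Sv\rangle$ has mean $\langle u,v\rangle$ and variance at most $2\|u\|^2\|v\|^2/b$.*

We take $b$ to be a power of two, and let $h(x)$ be $\log b$ fixed bits of a random affine function on $\mathrm{GF}(2^L)$. For signs we use the BCH construction [3],
$$\xi(x)=(-1)^{\mathrm{Tr}(r_0+r_1x+r_2x^3)},$$
with random field elements $r_i$. Over $\mathrm{GF}(2)$, the map $h$ is affine and the exponent of $\xi$ is quadratic. For a quadratic $f$, the sum of $(-1)^{f(x)}$ over an affine subspace can be computed in time $L^{O(1)}$ [8].

### 2.2 Haar Bases as Trees

We list the bits of a cell address in rounds. First come the least significant bits of the $d$ coordinates, then their second bits, and so on. Put $e_\pm=(e_0\pm e_1)/\sqrt2\in\mathbb R^2$. Every normalized Haar vector is a tensor product with one factor for each address bit.

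- In the **standard** basis, the factors of each coordinate come from $\{e_+,e_-\}$ up to and including its first $e_-$. Its later factors come from $\{e_0,e_1\}$.
- In the **non-standard** basis, all factors come from $\{e_+,e_-\}$ up to and including the first round that contains an $e_-$. All later factors come from $\{e_0,e_1\}$.

In both cases the earlier factors determine an orthonormal pair of choices for the next one. The partial products therefore form a complete binary tree. Its nodes at depth $t$ are an orthonormal basis of $\mathbb R^{2^t}$, and its leaves are the wavelets. The first $d$ factors always come from $\{e_+,e_-\}$.

When discussing a node $v$ at depth $t$, we write $A$ for $a$ reshaped into a $2^t\times2^{L-t}$ matrix. Then $\|v^{\mathsf T}A\|^2$ is the total energy of the coefficients below $v$.

Each node is a multiple of a parity function on a subcube, and remains so if further bits are fixed. By Section 2.1, its image under a CountSketch can be computed in time $bL^{O(1)}$.

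## 3 Problem Formulation and Outline of the Approach

Let $w$ be the coefficient vector of $a$ in either basis, and let $k\ge128$ be a power of two. A *$k$-tracker* is a linear sketch with a decoder that, for each $a\in\mathbb R^n$, returns with probability at least $0.9$ a vector $\hat w$ that has at most $64k$ nonzero entries and satisfies
$$\|\hat w-w\|_\infty\le\|a\|/\sqrt k .$$

**Our Approach.** As in [7], we search a tree and prune groups of low energy. Our sketches, however, are kept in the data domain, and three ideas make them cheap.

*– Sampling parity classes.* Classify cells by the parities of their coordinates. Every wavelet has equal weight in all $2^d$ classes, so a large coefficient must draw on $\Omega(2^d/k)$ of them. A level of the search can therefore watch about $k$ random classes and ignore updates to the others.

*– Two tests per level.* A coefficient may be concentrated in comparatively few classes. It then stands out within one class, so a constant number of counter updates buys a very reliable test. Otherwise it is spread out, so it survives sparser sampling and we can afford to repeat a weak test. This dichotomy gives the factor $\Lambda$ in (1), even at optimal size.

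*– Forgiving search.* A node may fail a few tests before it is pruned. This avoids a union bound over the levels.

The lower bound plants a signal on just $\max(1,\Theta(2^d/k))$ cells of a wavelet's support. The counters touched by those cells must reveal $\Omega(L)$ bits about their location.

## 4 Our Solution: Sampled Group Sketches

**Parameters.** Fix $R\ge2$ with $RkL\le2^{\sqrt L}$, and a tradeoff parameter $\lambda\in[1,\Lambda]$. After multiplying $R$ by a bounded factor, we may assume that $R$ is a power of two and that $\ell=\lfloor\Lambda/40\rfloor$ exceeds a large constant. Then $\Lambda\le\sqrt L+O(1)$. We lower $\lambda$ to $\ell$ if it is larger. We may also assume that $L$ is large, since otherwise we can store $a$. These adjustments affect only constants. Put
$$d'=\min(d,\lceil\log kL\rceil),\quad D=2^{d'},\quad p=\min(1,k/D),\quad Q=2^\ell,$$
$$\beta=p/\ell,\qquad\theta=\frac1{2\sqrt k},\qquad\mu=\frac{\beta\theta}4 .$$
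Note that $pD=\min(k,2^d)$, so $Q^{40}\le RpD\le Q^{41}$.

We keep one independent CountSketch $S$ with 1024 rows. By Theorem 1, $\sqrt2\|Sa\|$ lies in $[\|a\|,2\|a\|]$ with probability at least $0.99$. The case $a=0$ is trivial. We condition on this sketch and rescale by its estimate, so that $1/2\le\|a\|\le1$. Call a wavelet $\psi$ *heavy* if $|\langle\psi,a\rangle|\ge\theta$. At most $4k$ wavelets are heavy.

The *class* of a cell is the string of its first $d'$ address bits. A subscript $z$ or $Z$ restricts a vector to a class or a set of classes, with zeros elsewhere. Every node $v$ of depth at least $d'$ has $\|v_z\|^2=1/D$. For such a node, define
$$\operatorname{mass}(v)=\sum_z\|v_z^{\mathsf T}A\|^2 .$$
By orthonormality, a node's mass is the sum of its children's masses, and the masses at one depth sum to $\|a\|^2$.

Call $v$ *light* if its mass is at most $\gamma=\mu^2/(256D)$. Descendants of light nodes are light, and each depth has at most $1/\gamma=(kL)^{O(1)}$ nodes that are not light. By Cauchy–Schwarz, a light node satisfies
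$$\|v_Z^{\mathsf T}A\|\le\mu/16\quad\text{for every set }Z.\tag{2}$$

**The Synopsis.** A *sampled group sketch* at depth $t$ consists of a set $Z$ of classes, independent CountSketches $S,S'$ with $b$ and $c$ rows, and the $b\times c$ table $Y=SA_ZS'^{\mathsf T}$. We say that $Z$ has *rate* $\pi$ if it includes each class independently with probability $\pi$. The sketch supports two operations.

- UPDATE$(x,\Delta)$. Split $x$ into its first $t$ bits $x'$ and the remainder $x''$. If the class of $x$ is in $Z$, add $\xi(x')\xi'(x'')\Delta$ to $Y[h(x'),h'(x'')]$.
- PROBE$(\rho)$, for $\rho\in\mathbb R^{2^t}$ supported on the classes in $Z$. The probe *fires* if $\|(S\rho)^{\mathsf T}Y\|\ge\mu/3$.

A probe *errs* if it fires when $\|\rho^{\mathsf T}A\|\le\mu/16$, or fails to fire when $\|\rho^{\mathsf T}A\|\ge\mu$.

**Lemma 2.** *For fixed $Z$ and $\rho$, the probe errs with probability at most*
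$$\frac8c+\frac{512\,\|\rho\|^2\|a_Z\|^2}{b\mu^2}.$$

*Proof.* Let $u=\rho^{\mathsf T}A$ and $\tilde u=(S\rho)^{\mathsf T}SA_Z$. Theorem 1, applied to each column, gives $\mathbb E\|\tilde u-u\|^2\le2\|\rho\|^2\|a_Z\|^2/b$. The second term therefore bounds $\Pr[\|\tilde u-u\|>\mu/16]$.

The probe computes $\|\tilde uS'^{\mathsf T}\|$. By Theorem 1 and Chebyshev's inequality, this is within a factor of two of $\|\tilde u\|$, except with probability $8/c$. Outside these two events, the value is at least $15\mu/32$ if $\|u\|\ge\mu$, and at most $\mu/4$ if $\|u\|\le\mu/16$. ∎

**Testing a Node.** We first state the dichotomy. A leaf counts as one of its own ancestors.

**Lemma 3.** *Let $v$, of depth at least $d'$, be an ancestor of a heavy wavelet. At least one of the following holds.*

*(a) At least $1/(16p)$ classes $z$ have $\|v_z^{\mathsf T}A\|\ge\mu$.*

*(b) We have $\beta D\ge1$, and a set $Z$ of rate $\beta$ satisfies $\|v_Z^{\mathsf T}A\|\ge\mu$ with probability at least $1/50$.*

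*Proof.* Write the heavy wavelet as $\psi=v\otimes v'$, where $\|v'\|=1$, and put $f_z=\langle\psi_z,a\rangle=v_z^{\mathsf T}Av'$. Then
$$\Big|\sum_zf_z\Big|\ge\theta,\qquad\sum_zf_z^2\le\frac1D,\qquad\|v_Z^{\mathsf T}A\|\ge\Big|\sum_{z\in Z}f_z\Big| .$$
Call $z$ *big* if $|f_z|\ge\mu$. If (a) fails, the number $J$ of big classes is less than $1/(16p)$. So either $p=1$ and $J=0$, or $J<D/(16k)$. The big classes thus contribute at most $\sqrt{J/D}\le\theta/2$, and the remaining $f_z$ have a sum of magnitude at least $\theta/2$. In particular $D\mu\ge\theta/2$, so $\beta D\ge2$.

Let $X$ be the sum of $f_z$ over the sampled classes that are not big, and let $\sigma^2$ be its variance. Then $|\mathbb EX|\ge2\mu$. The centered summands are independent and bounded by $\mu$, so
$$\mathbb EX^4\le8\big((\mathbb EX)^4+3\sigma^4+\mu^2\sigma^2\big)\le24\,(\mathbb EX^2)^2 .$$
The Paley–Zygmund inequality gives
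$$\Pr[|X|\ge\mu]\ge\Pr[X^2\ge\mathbb EX^2/4]\ge3/128 .$$
Independently, no big class is sampled with probability at least $1-\beta J\ge15/16$. The product of these bounds exceeds $1/50$. ∎

Let $C$ be a sufficiently large constant power of two. A *test* at a given depth has two parts, and a node $v$ *passes* if either part accepts it.

1. Draw one set $Z$ of rate $p'=\min(1,160\lambda p)$. Keep 15 independently hashed sketches on $Z$, with $b=Rk/Q^{10}$ and $c=Q^{10}$. Accept if, for some $z\in Z$, PROBE$(v_z)$ fires in a majority of them.
2. If $\beta D\ge1$, keep $C\ell$ independent sketches, each with its own set $Z$ of rate $\beta$, and with $b=Ck$ and $c=C$. Accept if PROBE$(v_Z)$ fires in at least one percent of them.

A test has $O(Rk+\ell k)$ counters. The expected number changed by an update is at most $15p'+C\ell\beta=O(\min(1,\lambda p))$.

**Lemma 4.** *A light node passes with probability at most $Q^{-9}$. An ancestor of a heavy wavelet fails with probability at most $2^{-8\lambda}$.*

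*Proof.* Consider Part 1. By Markov's inequality, $\|a_Z\|^2\le Q^{10}p'\le160\ell pQ^{10}$ except with probability $Q^{-10}$. Fix such a $Z$. Since $\mu^2=p^2/(64\ell^2k)$, Lemma 2 bounds the error probability of each probe by
$$8Q^{-10}+O\!\left(\frac{\ell^3Q^{20}}{RpD}\right)\le Q^{-9}.$$
For a given $z$, a majority of the 15 probes therefore err with probability at most $2^{15}Q^{-72}$.

We have $\mathbb E|Z|\le160\ell pD\le Q^{42}$. By (2) and a union bound over $z\in Z$, Part 1 accepts a light node with probability at most $2Q^{-10}$. In case (a) of Lemma 3, $Z$ misses all the classes listed there with probability at most $e^{-10\lambda}$. Part 1 then fails to accept with probability at most $e^{-10\lambda}+2Q^{-10}\le2^{-8\lambda}$.

In Part 2,
$$\mathbb E\big[\|v_Z\|^2\|a_Z\|^2\big]\le\beta(1+\beta D)/D\le2\beta^2 .$$
Averaging Lemma 2 over $Z$, each probe errs with probability at most $(8+2^{16})/C\le1/200$. It therefore fires with probability at most $1/200$ for a light node, and at least $3/200$ in case (b). By Hoeffding's inequality, Part 2 decides each of these two cases correctly except with probability $Q^{-10}$. Finally, $3Q^{-10}\le Q^{-9}$. ∎

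**Hierarchical Search.** Let $T=\lceil L/\ell\rceil$. For $i=0,\dots,2T$, *level* $i$ consists of the nodes at depth $\min(L,d'+i\ell)$. A node has at most $Q$ children on the next level. Levels $T,\dots,2T$ all consist of the leaves. We keep an independent test for each level $i\ge1$.

The search starts from the $D$ nodes of level 0, each with *debt* zero, and tests all children of each surviving node. A child inherits its parent's debt. Failing the test raises the debt by one, and passing lowers it by one unless it is already zero. A node is discarded when its debt exceeds
$$H=\lceil\log(kL)/\lambda\rceil .$$

**Theorem 5.** *Let $R\ge2$, $RkL\le2^{\sqrt L}$ and $1\le\lambda\le\Lambda$. For either Haar basis there is a $k$-tracker with $O(RkL)$ words of space, query time $R^{O(1)}(kL)^{O(\Lambda/\lambda)}$, and update cost and expected update time*
$$O\!\left(1+\min\Big(1,\frac{\lambda k}{2^d}\Big)\frac L\Lambda\right).$$
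*The sketch is the same for both bases, and all implied constants are absolute.*

*Proof. Heavy wavelets survive.* Follow the path to a heavy wavelet, scoring $+1$ for each failure and $-1$ for each pass. If the path is discarded, some interval of levels has total score above $H$. The scores are independent, and Lemma 4 gives
$$\mathbb E\,4^{\lambda\cdot\text{score}}\le2^{-6\lambda}+4^{-\lambda}\le1/2 .$$
An interval of length $g$ thus has score above $H$ with probability at most $2^{-g}4^{-\lambda H}$. Summing over intervals and heavy wavelets gives at most $4k\cdot2T\cdot(kL)^{-2}<0.01$.

*Few nodes are visited.* At most $(2T+1)/\gamma$ nodes are not light. Every light node has a highest light ancestor $u$ in the search, and there are at most $D+2TQ/\gamma$ choices of $u$.

A survivor $g$ levels below $u$ must have passed at least $(g-H)/2$ of the last $g$ tests. This has probability at most $2^gQ^{-9(g-H)/2}$. The expected number of survivors at or below $u$ is therefore at most
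$$\sum_{g\ge0}(2Q)^gQ^{-9(g-H)/2}\le2Q^{9H/2}.$$
Here $Q^H\le Q(kL)^{\ell/\lambda}$. By Section 2.2, testing a node takes time $(RkL)^{O(1)}$. We stop the search at 100 times the resulting bound on its expected time, which adds at most $0.01$ to the failure probability.

*No light leaf survives.* We have $H\le\sqrt L+1\le T/2$ and $n\le Q^T$. Considering only the last $T$ tests, the expected number of light survivors at level $2T$ is at most $Q^T2^TQ^{-9T/4}<0.01$. So, except with that probability, at most $1/\gamma$ candidates remain.

*Estimating the candidates.* Draw $Z$ at rate $\pi=\min(1,Cp)$ and store $Sa_Z$, where $S$ has $Ck$ rows. The estimate $\langle S\psi_Z,Sa_Z\rangle/\pi$ has mean $\langle\psi,a\rangle$. With $f_z=\langle\psi_z,a\rangle$, its variance is at most
$$\frac{1-\pi}{\pi}\sum_zf_z^2+\frac{2\,\mathbb E\big[\|\psi_Z\|^2\|a_Z\|^2\big]}{Ck\pi^2}\le\frac1{Ck}+\frac4{Ck}.$$
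This uses $\pi D\ge1$, and $\pi D=Ck$ when $\pi<1$. We keep $O(\log kL)$ independent copies and take medians. With probability $0.99$, every candidate is then estimated to within $\theta/4$.

Return the estimates of magnitude at least $\theta/2$. There are at most $16/\theta^2=64k$ of them. Every omitted coefficient has magnitude below $\theta\le\|a\|/\sqrt k$.

*Resources.* The $2T$ tests use $O(RkL)$ counters and have update cost $O(\min(1,\lambda p)T)$. Estimation adds $O(kL)$ counters and cost $O(p\log kL)=O(pT)$. If $d'<d$, then $p\le1/L$ and the total cost is $O(1)$. Otherwise $p=\min(1,k/2^d)$, which gives the stated cost.

To achieve the same update time, we store for each class a list of the sketches that sample it. These lists and the hash seeds take $O(kL)$ words in expectation. We give up if they exceed 100 times that bound. All the failure probabilities sum to less than $0.1$. ∎

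The choice $\lambda=1$ minimizes the update cost. The choice $\lambda=\Lambda$ gives polynomial query time and update time $O(1+L/(\Lambda+2^d/k))$. The latter is always $O(\log N)$, because $\Lambda+2^d/k\ge d$.

**Approximate Wavelet Synopses.** Let $E_B$ be the energy of the $B$ largest coefficients, and let $0<\varepsilon,\eta<1$. In the *$B$-term problem* of [7, 10], we are promised that $E_B\ge\eta\|a\|^2$. We must return a representation $\hat a$ with at most $B$ terms and $\|a-\hat a\|^2\le(1-(1-\varepsilon)\eta)\|a\|^2$.

**Corollary 6.** *A $k$-tracker with $k\ge16B/(\varepsilon^2\eta)$ solves the $B$-term problem with probability at least $0.9$.*

*Proof.* On any $B$ coordinates, $\hat w-w$ has norm at most $\delta=\varepsilon\sqrt{E_B}/4$. Keep the $B$ largest entries of $\hat w$. On these coordinates $w$ has norm at least $\sqrt{E_B}-2\delta$. Hence
$$\|a-\hat a\|^2\le\|a\|^2-(\sqrt{E_B}-2\delta)^2+\delta^2\le\|a\|^2-(1-\varepsilon)E_B.\qquad∎$$

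## 5 A Matching Lower Bound

In this section $N\ge4$, $n$ is sufficiently large, and the decoder has unlimited time.

**The Hard Instances.** Divide the array into $(N/2)^d\ge\sqrt n$ aligned blocks of side two. Each block $u$ supports a wavelet $\psi_u$ whose first $d$ factors are all $e_-$. This wavelet belongs to both bases.

Fix a positive integer $r$ and a divisor $j$ of $2^d$. Split every block into *patches* of $j$ cells. The *atom* of a patch in block $u$ is the restriction of $\psi_u$ to the patch, scaled to unit length. The $\nu=n/j$ atoms are the orthonormal columns of a matrix $V$.

Choose patches $\alpha_1,\dots,\alpha_r$ and signs $\sigma_1,\dots,\sigma_r$ independently and uniformly. Let $u_i$ be the block of $\alpha_i$. With independent noise $g\sim\mathcal N(0,I/\nu)$, set
$$a=V(x+g),\qquad x=r^{-1/2}\sum_i\sigma_ie_{\alpha_i}.$$

**Lemma 7.** *Suppose that a linear sketch with $m$ counters and update cost $s$ yields a list of at most $n^{1/4}$ blocks, and that each $u_i$ is in the list with probability at least $1/2$. Then*
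$$m=\Omega(rL)\qquad\text{and}\qquad s=\Omega\!\left(\frac{L}{j\log(2+m/(rL))}\right).$$

*Proof.* Let $M=\Phi V$ and $y=M(x+g)$. All entropies and mutual informations are conditioned on $\Phi$. The $u_i$ are independent, so Fano's inequality for lists gives
$$I(\alpha;y)\ge\sum_iI(u_i;y)\ge r\left(\tfrac12\log n^{1/4}-1\right)\ge rL/16.\tag{3}$$

Let $U$ be the union of the supports of columns $\alpha_1,\dots,\alpha_r$ of $M$, and let $\omega=\mathbb E|U|$. Each column of $M$ combines $j$ columns of $\Phi$, so $\omega\le rjs$. Also $\omega\le m$. We have
$$I(\alpha;y)\le \mathrm H(U)+I(x;y\mid U).$$
Subadditivity and concavity of entropy give $\mathrm H(U)\le\omega\log(em/\omega)$.

For the second term, let $P$ be the orthogonal projection onto the row space of $M$. Observing $y$ is equivalent to observing $P(x+g)$. The matrix $M$ is injective on its row space, and $MPx=Mx$ is supported on $U$. So, given $\Phi$ and $U$, the vector $Px$ lies in a known subspace of dimension at most $|U|$. The component of the observation orthogonal to that subspace is independent noise.

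A Gaussian channel with at most $t$ dimensions, unit noise variance and total power $K$ carries at most $\frac t2\log(1+K/t)$ bits. This function is increasing and jointly concave in $(t,K)$. Since $\mathbb E\,xx^{\mathsf T}=I/\nu$, the average power is $\nu\,\mathbb E\|Px\|^2\le m$. Jensen's inequality gives
$$I(x;y\mid U)\le\frac\omega2\log\Big(1+\frac m\omega\Big).$$

Combining these bounds with (3),
$$\omega\log(em/\omega)\ge rL/24 .$$
The left side is at most $m\log e$, which proves the first claim. For the second, write $\omega=rL/\tau$. Then $\tau\le24\log(e\tau m/(rL))$, which forces $\tau=O(\log(2+m/(rL)))$. Now use $s\ge\omega/(rj)$. ∎

**Theorem 8.** *Let $N\ge4$ and $128\le k\le n^{1/8}$. For either Haar basis, every $k$-tracker with $m=RkL$ counters has $R=\Omega(1)$ and update cost*
$$s=\Omega\!\left(\frac{L}{(1+2^d/k)\,\log(2+R\min(k,2^d))}\right).$$

*Proof.* Put $k'=k/128$, and choose $r,j$ with $j/(2^dr)=1/k'$. The $i$th planted atom contributes $\pm1/\sqrt{k'}$ to the coefficient of $\psi_{u_i}$. Consider three exceptional events.

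- Another planted atom lies in block $u_i$. This has probability at most $k'/\sqrt n$.
- The noise changes that coefficient by more than $1/(2\sqrt{k'})$. This has probability at most $4k'/\sqrt n$.
- $\|a\|>4$. This has probability at most $1/8$, since $\mathbb E\|a\|^2=2$.

Outside these events the coefficient has magnitude greater than $\|a\|/\sqrt k$, so a correct $\hat w$ is nonzero there. The support of $\hat w$ therefore gives a list of at most $64k\le n^{1/4}$ blocks that contains $u_i$ with probability at least $1/2$.

Apply Lemma 7 with $(r,j)=(k',2^d)$ to obtain $m=\Omega(kL)$. Apply it again with $r=\max(1,k'/2^d)$ and $j=\max(1,2^d/k')$. In this case $m/(rL)=128R\min(k',2^d)$, and the bound on $s$ follows. ∎

**Corollary 9.** *There is a constant $C_0$ such that, for $N\ge4$ and $C_0kL\le m\le2^{\sqrt L}$, the optimal value of $1+s$ among $k$-trackers with $m=RkL$ counters is given by (1).*

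*Proof.* Combine Theorem 8 with Theorem 5, taking $\lambda=1$ and dividing $R$ by a constant. ∎

**The $B$-Term Problem.** The same phenomenon holds under the promise of [7]. Fix $B$, $\varepsilon<1$ and $\eta\le1/3$, and take $r=1$ and $j=2^d$. With probability $1-o(1)$, the total energy is $2+o(1)$, the planted coefficient has energy $1+o(1)$, and all other coefficients have energy $o(1)$. The promise then holds, and every valid answer must include the planted wavelet.

Lemma 7, Theorem 5 and Corollary 6 now determine the optimal value of $1+s$ for linear sketches with $RL\le2^{\sqrt L}$ counters and sufficiently large $R$. It is
$$\Theta\!\left(1+\frac{d\log N}{2^d\log R}\right),$$
with constants depending only on $B$, $\varepsilon$ and $\eta$.

## 6 Related Work

Gilbert et al. [10] introduced sketches for streaming wavelet synopses. Our use of quadratic sign functions to sketch a basis vector quickly follows their Reed–Muller construction. Later work gave fast algorithms for one-dimensional histograms and wavelets [11]. The closest work to ours is [7], from which we take the problem, the search by group energies, and the use of the tree's degree as a parameter. ExpanderSketch [15] finds heavy coordinates in optimal space. Its query time depends better on $k$ than ours does, but applying it to wavelet coefficients retains the exponential update cost.

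Several of our ingredients come from other settings. Searching for Walsh coefficients by the energy of their prefixes goes back to Goldreich and Levin [12] and Kushilevitz and Mansour [13]. Hashing the rows and columns of a matrix separately appears, for instance, in [6]. The debt rule is a form of sequential decoding [9]. The principle that well-spread vectors tolerate sparser projections underlies the fast Johnson–Lindenstrauss transform [1].

The Gaussian-channel method for bounding the number of measurements is due to Price and Woodruff [17], and our space bound is an instance of it. We condition on the set of touched counters to bound the update cost, and use patches to obtain its dependence on $d$ and $k$. Nelson and Nguyen [16] bound column sparsity for Johnson–Lindenstrauss and restricted-isometry matrices. Larsen, Nelson and Nguyen [14] treat the wider class of non-adaptive streaming algorithms, but their randomized bounds need a small failure probability. Our lower bound does not cover adaptive update procedures such as those of Alman and Yu [2].

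## 7 Conclusions

We have determined the expected update cost of tracking large Haar coefficients with real linear sketches of size up to $2^{\sqrt{\log n}}$. At optimal size, the cost is $O(\log N)$ in every dimension and constant once $2^d\ge k\log n$. Our constants are large, and we make no claim about practical speed.

Two questions remain open. One is whether the exact cost (1) can be combined with polynomial query time when $k<2^d<kL$ and $\Lambda$ is unbounded. The other is whether the lower bound extends to all non-adaptive algorithms on integer streams.
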